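\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of Convergence for\\ Partial-Synchronous Binary Log-Linear Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the theorem of Hasanbeig and Pavel that the stochastically stable states of partial-synchronous binary log-linear learning maximize the potential. The original analysis uses the theory of resistance trees. We give a self-contained proof in three short steps, based on the fact that a stationary process enters a set as often as it leaves it. The proof also bounds the stationary probability of every non-maximizer at each positive temperature. For separable utilities we write down the stationary distribution. The original formulation leaves the meaning of a non-decreasing potential informal, and its analysis omits rounds in which the revising players disagree. We make both points precise, and small examples show that the resulting hypotheses cannot be dropped.
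\end{abstract}

\section{Introduction}

Potential games \citep{ms96} model multi-agent systems in which individual incentives agree with one global objective. A central question is which learning rules lead the players to a maximizer of that objective. Log-Linear Learning (LLL) does so at low temperature when the players revise one at a time and can choose any action \citep{blume}. With simultaneous revisions this can fail \citep{an}. \citet{marden} recovered the guarantee for a synchronous variant of LLL and, separately, for a binary variant with constrained action sets.

\citet{hp} allow both features at once in Partial-Synchronous Binary Log-Linear Learning (P-SBLLL). Their main convergence result, the theorem of their Section~3.1, states that every stochastically stable profile maximizes the potential, under a homogeneity assumption and a monotonicity assumption. A companion proposition treats separable utilities. Theirs is the only earlier proof we know. It computes the resistance of each transition, applies the minimum-tree characterization of \citet{young}, reverses a path in a tree, and splits each edge of that path into one-player edges to compare resistances.

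Our contributions are as follows:
\begin{itemize}
\item We prove the theorem without resistances, trees or any external result (Theorem~\ref{main}). The homogeneity assumption forces all players to have the same utility. The set of maximizers is then easy to enter and hard to leave, and one balance equation finishes the proof.
\item We prove the separable case by checking detailed balance (Proposition~\ref{sep}).
\item We examine the hypotheses. Section~\ref{order} treats a second possible meaning of monotonicity, and Section~\ref{cases} gives counterexamples under weaker readings. The main proof uses neither section.
\end{itemize}

The tools are classical. Balance of flow across a cut can be found in \citet{kelly}. Comparing the difficulty of leaving a set with that of returning to it is the idea of the radius--coradius theorem of \citet{ellison}, and our estimate is an elementary case of that idea. Its qualitative form, that states transient for the noiseless process are not stable, is in \citet{young}. \citet{betz} develop a general treatment of perturbed chains without trees. What we add is the observation that the hypotheses on P-SBLLL reduce the theorem to this elementary case. The Q-learning results of \citet{hp} concern a different algorithm and are not discussed here.

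\section{Background}

There are $N$ players. Player $i$ has a finite action set $\A^i$ and a utility $u^i:\A\to\mathbb{R}$, where $\A=\prod_i\A^i$. A profile is written $\alpha=(\alpha^i,\alpha^{-i})$. Assumptions are numbered as in \citet{hp}.

\subsection{Potential Games}

\begin{definition}[Potential Game]
The game has potential $\Phi:\A\to\mathbb{R}$ if
\[
u^i(b,\alpha^{-i})-u^i(a,\alpha^{-i})=\Phi(b,\alpha^{-i})-\Phi(a,\alpha^{-i})
\]
for all $i$, all $a,b\in\A^i$ and all $\alpha^{-i}$. We write $\M$ for the set of maximizers of $\Phi$.
\end{definition}

\subsection{Learning in Games}

A player $i$ whose current action is $a$ may try only the actions in a nonempty set $\A^i_c(a)\subseteq\A^i$.

\begin{assumption}\label{a1}
For each $i$, any action in $\A^i$ can be reached from any other by steps $a\to b$ with $b\in\A^i_c(a)$.
\end{assumption}

\begin{assumption}\label{a2}
For each $i$, $b\in\A^i_c(a)$ if and only if $a\in\A^i_c(b)$.
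\end{assumption}

A \emph{move} $\alpha\to\beta$ is a pair of profiles with $\beta^i\in\A^i_c(\alpha^i)\cup\{\alpha^i\}$ for all $i$. Its \emph{deviators} are the players with $\beta^i\ne\alpha^i$. The move is \emph{ascending} if $\Phi(\beta)\ge\Phi(\alpha)$, and an \emph{ascending path} is a sequence of consecutive ascending moves.

Let $\tau>0$ be the temperature and put $\epsilon=e^{-1/\tau}\in(0,1)$. The learning process will be an irreducible Markov chain $\alpha(0),\alpha(1),\dots$ on $\A$, with transition matrix $P_\epsilon$ and stationary distribution $\pi_\epsilon$.

\begin{definition}[Stochastically Stable State]
A profile $\alpha$ is stochastically stable if $\pi_\epsilon(\alpha)$ does not tend to $0$ as $\epsilon\to0$.
\end{definition}

If $\alpha(0)$ has distribution $\pi_\epsilon$, then for every $B\subseteq\A$ and $m\ge1$,
\begin{equation}\label{balance}
\Pr\big(\alpha(0)\notin B,\ \alpha(m)\in B\big)=\Pr\big(\alpha(0)\in B,\ \alpha(m)\notin B\big),
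\end{equation}
because both sides equal $\pi_\epsilon(B)-\Pr(\alpha(0)\in B,\ \alpha(m)\in B)$.

\section{Partial-Synchronous Binary Log-Linear Learning}

At profile $\alpha$, each player $i$ wakes up independently with probability $rp^i(\alpha^i)$, which does not depend on $\tau$. Each awake player independently draws a trial action uniformly from $\A^i_c(\alpha^i)$. Substituting all the trial actions into $\alpha$ gives the trial profile $\alpha_T$. Each awake player then \emph{accepts} independently with probability $\sigma(u^i(\alpha_T)-u^i(\alpha))$, where $\sigma(s)=1/(1+\epsilon^s)$. Note that
\begin{equation}\label{sigma}
\tfrac12\,\epsilon^{\max\{-s,0\}}\le\sigma(s)\le\epsilon^{\max\{-s,0\}}.
\end{equation}
The round can be completed in two ways:
\begin{itemize}
\item \emph{Joint rule:} the next profile is $\alpha_T$ if all awake players accept, and $\alpha$ otherwise.
\item \emph{Individual rule:} those who accept take their trial actions, and the others keep their current ones.
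\end{itemize}
Under either rule, a move $\alpha\to\beta$ with set of deviators $S$ takes place if exactly the players in $S$ wake up, draw their coordinates of $\beta$, and accept. Hence
\begin{equation}\label{kernel}
P_\epsilon(\alpha,\beta)\ge q(\alpha,\beta)\prod_{i\in S}\sigma\big(u^i(\beta)-u^i(\alpha)\big),
\qquad
q(\alpha,\beta)=\prod_{i\in S}\frac{rp^i(\alpha^i)}{|\A^i_c(\alpha^i)|}\prod_{j\notin S}\big(1-rp^j(\alpha^j)\big).
\end{equation}
\citet{hp} take this lower bound as the transition probability, so the chain they analyze is that of the joint rule.\footnote{Under the joint rule, \eqref{kernel} is an equality for $\beta\neq\alpha$ unless a player can draw its current action. In that case there are further ways of making the same move. Our proofs hold whether or not these are counted.} Their description of the algorithm suggests the individual rule. We treat both together.

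\subsection{P-SBLLL's Convergence Analysis}

\begin{assumption}\label{a3}
$0<rp^i(a)<1$ for all $i$ and all $a\in\A^i$.
\end{assumption}

By \eqref{kernel} and Assumptions~\ref{a1} and~\ref{a3}, the chain is irreducible. We fix the constant
\[
c=2^{-N}\min\{q(\alpha,\beta):\alpha\to\beta\text{ is a move}\}>0,
\]
which does not depend on $\epsilon$. We begin with \emph{separable} utilities, for which $u^i$ depends only on $\alpha^i$. The theorem that follows is independent of this case.

\begin{proposition}\label{sep}
Let a finite potential game with separable utilities be played by P-SBLLL, under either rule, and let Assumptions~\ref{a1}--\ref{a3} hold. Then
\[
\pi_\epsilon(\alpha)\ \propto\ \epsilon^{-\Phi(\alpha)}\prod_i\frac{|\A^i_c(\alpha^i)|}{rp^i(\alpha^i)}.
\]
In particular, the set of stochastically stable states is $\M$.
\end{proposition}

\begin{proof}
Put $w^i(a)=\epsilon^{-u^i(a)}|\A^i_c(a)|/rp^i(a)$ and $w(\alpha)=\prod_iw^i(\alpha^i)$. By separability the players' decisions are independent. If $p^i(a,b)$ is the probability that player $i$, at action $a$, wakes up, draws $b\in\A^i_c(a)$ and accepts, then
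\[
w^i(a)\,p^i(a,b)=\epsilon^{-u^i(a)}\sigma\big(u^i(b)-u^i(a)\big)=\frac{1}{\epsilon^{u^i(a)}+\epsilon^{u^i(b)}},
\]
which is symmetric in $a$ and $b$. For a move with $\beta\ne\alpha$, the probability $P_\epsilon(\alpha,\beta)$ is the product of $p^i(\alpha^i,\beta^i)$ over the deviators and of a factor depending only on $\alpha^j=\beta^j$ for each other player $j$. Moves can be reversed by Assumption~\ref{a2}, so $w(\alpha)P_\epsilon(\alpha,\beta)=w(\beta)P_\epsilon(\beta,\alpha)$ for all $\alpha,\beta$. Summing over $\alpha$ gives $\pi_\epsilon\propto w$. Finally, $\sum_iu^i-\Phi$ is unaffected by changing any one coordinate, so it is constant.
\end{proof}

For general utilities there are two further assumptions.

\begin{assumption}\label{a4}
For all players $i,j$, all $a,b\in\A^i$ and all $\alpha^{-i}$, the inequality $\Phi(b,\alpha^{-i})\ge\Phi(a,\alpha^{-i})$ implies $u^i(b,\alpha^{-i})\ge u^j(a,\alpha^{-i})$.
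\end{assumption}

The last assumption of \citet{hp} asks that $\Phi$ be ``non-decreasing''. They specify no order on $\A$, and explain the term as meaning that the potential does not drop as the profile moves toward equilibrium. We use it in the following form.

\begin{assumption}\label{a5}
(a) From each stochastically stable profile, some ascending path leads to $\M$.

(b) Under the individual rule only: if $\alpha\to\beta$ is a move with $\alpha,\beta\in\M$, then every profile $\gamma$ with $\gamma^i\in\{\alpha^i,\beta^i\}$ for all $i$ belongs to $\M$.
\end{assumption}

Part (a) asks no more than the original proof uses, since that proof takes $\Phi$ to be non-decreasing along a particular path from the stable profile to a maximizer. It holds, for example, if every profile has an ascending path to $\M$. Thus nothing is added for the chain analyzed by Hasanbeig and Pavel.

Part (b) concerns the transitions that their analysis omits. It says that the potential does not drop on the way from a maximizer to a neighboring one, and it is automatic when the maximizer is unique. Without it the theorem is false for the individual rule (Section~\ref{ties}).

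Both parts follow if the original explanation is taken literally, that is, if every one-player move that shortens the distance to a given maximizer, counted in one-player moves, is ascending. For (a), follow a shortest path to a maximizer. For (b), go from $\alpha$ toward $\beta$ one coordinate at a time, stopping at $\gamma$.

\begin{theorem}\label{main}
Let a finite potential game be played by P-SBLLL, under either rule, and let Assumptions~\ref{a1}--\ref{a5} hold. Then every stochastically stable profile maximizes the potential.
\end{theorem}

\begin{proof}
We may assume $\M\ne\A$. Let $\delta=\max_{\A}\Phi-\max_{\A\setminus\M}\Phi>0$.

\emph{Step 1: the utilities coincide.} Taking $b=a$ in Assumption~\ref{a4} gives $u^i\ge u^j$ for all $i,j$, so all players have the same utility $u$. The difference $u-\Phi$ is unaffected by changing any one coordinate, so it is constant. Every awake player therefore accepts with probability $\sigma(\Phi(\alpha_T)-\Phi(\alpha))$. By \eqref{sigma} and \eqref{kernel}, each ascending move has probability at least $c$.

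\emph{Step 2: $\M$ is rarely left.} Suppose the current profile is in $\M$. If the trial profile is in $\M$, then so is the next profile. This is immediate under the joint rule, and is Assumption~\ref{a5}(b) under the individual rule. If the trial profile is outside $\M$, each awake player accepts with probability at most $\epsilon^\delta$, by \eqref{sigma}. So the chain leaves $\M$ in one round with probability at most $N\epsilon^\delta$.

\emph{Step 3: balance.} Let $\alpha\notin\M$ have an ascending path of $m$ moves to $\M$. The stationary chain starts at $\alpha$ and follows this path with probability at least $c^m\pi_\epsilon(\alpha)$. By \eqref{balance} and a union bound over the $m$ rounds,
\begin{equation}\label{bound}
c^m\pi_\epsilon(\alpha)\le\Pr\big(\alpha(0)\notin\M,\ \alpha(m)\in\M\big)=\Pr\big(\alpha(0)\in\M,\ \alpha(m)\notin\M\big)\le mN\epsilon^\delta .
\end{equation}
Thus $\pi_\epsilon(\alpha)\to0$. By Assumption~\ref{a5}(a), no profile outside $\M$ is stochastically stable.
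\end{proof}

Inequality \eqref{bound} gives the explicit estimate $\pi_\epsilon(\alpha)\le mNc^{-m}e^{-\delta/\tau}$ at every temperature. The proof does not use Assumption~\ref{a2}, and uses Assumption~\ref{a1} only for the uniqueness of $\pi_\epsilon$. It also avoids a gap in the original argument, which ends with a non-strict inequality between the resistances of two trees where a strict one is needed to contradict minimality.

\subsection{P-SBLLL with Ordered Actions}\label{order}

One could instead read ``non-decreasing'' as monotonicity in each coordinate. This is not how the original proof uses the term, and it need not supply ascending paths when the constraints are unrelated to the orders. Under the joint rule, \eqref{balance} settles this reading too. The argument follows the order-balance method of \citet{ck}, and the path property it uses is related to the weak reversibility of \citet{hajek}.

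\begin{proposition}\label{ordered}
Consider the joint rule under Assumptions~\ref{a1}--\ref{a4}. If each $\A^i$ is totally ordered and $\Phi$ is non-decreasing in each coordinate, then the set of stochastically stable states is $\M$.
\end{proposition}

\begin{proof}
Put $g(\alpha)=\pi_\epsilon(\alpha)\epsilon^{\Phi(\alpha)}$, and call $\min\{\Phi(\alpha),\Phi(\beta)\}$ the \emph{level} of a move $\alpha\to\beta$ with $\beta\ne\alpha$. By Step~1 above, \eqref{sigma} and \eqref{kernel}, the flow $\pi_\epsilon(\alpha)P_\epsilon(\alpha,\beta)$ along a move of level $h$ is at most $g(\alpha)\epsilon^{-h}$, and is at least $c\,g(\alpha)\epsilon^{-h}$ if there is only one deviator. Any move of level $h$ splits into one-player moves of level at least $h$: change first the coordinates that increase and then those that decrease.

Fix $\epsilon$ and list the $K=|\A|$ profiles so that their $g$-values satisfy $g_1\ge\dots\ge g_K$. Let $B$ consist of the first $k$, where $1\le k<K$, and let $h$ be the highest level of a move out of $B$. Splitting such a move yields a one-player move out of $B$ of level at least $h$. By Assumption~\ref{a2}, all moves into $B$ have level at most $h$. So \eqref{balance} with $m=1$ gives
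\[
c\,g_k\,\epsilon^{-h}\le K^2g_{k+1}\,\epsilon^{-h}.
\]
Hence $g_1/g_K\le(K^2/c)^K$ for every $\epsilon$. It follows that $\pi_\epsilon(\alpha)/\pi_\epsilon(\beta)$ stays within constant factors of $\epsilon^{\Phi(\beta)-\Phi(\alpha)}$, which proves the claim.
\end{proof}

\section{Case Study}\label{cases}

Three two-player games show the role of the hypotheses. In each, the actions are consecutive integers, $\A^i_c(a)=\{a-1,a+1\}\cap\A^i$, and the revision probabilities are arbitrary numbers in $(0,1)$. Assumptions~\ref{a1}--\ref{a3} therefore hold.

\subsection{Equal Actions in Assumption~\ref{a4}}

Step~1 uses the case $b=a$ of Assumption~\ref{a4}. The original statement includes this case, and the theorem would be false without it. Let $\A=\{0,1\}^2$, let $\Phi$ be the indicator of $(0,0)$, and put $u^1=\Phi+\alpha^2$ and $u^2=\Phi+\alpha^1$, where superscripts index the players. Both utilities take values in $\{0,1\}$.

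A player who changes action without lowering $\Phi$ ends with utility $1$, so Assumption~\ref{a4} holds for $b\ne a$. Assumption~\ref{a5} holds because the unique maximizer is one move from every profile. However, both utilities equal $1$ at $(1,1)$, so \eqref{kernel} gives $P_\epsilon(\alpha,(1,1))\ge c$ for all $\alpha$. Under either rule, the non-maximizer $(1,1)$ has stationary probability at least $c$.

\subsection{No Ascending Path}

Assumption~\ref{a5}(a) cannot be dropped. Use the joint rule on $\A=\{0,1,2\}\times\{0,1\}$, with $u^1=u^2=\Phi$ given by
\[
\Phi(0,0)=5,\qquad\Phi(1,0)=2,\qquad\Phi(2,1)=4,\qquad\Phi=0\text{ elsewhere}.
\]
To leave $(2,1)$, either one player must accept a loss of $4$ or both must accept a loss of $2$. This has probability at most $\epsilon^4$. From any other profile $\alpha$, the two moves $\alpha\to(1,0)\to(2,1)$ have probability at least $c^2\epsilon^3$. Equation \eqref{balance} with $B=\{(2,1)\}$ and $m=2$ gives
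\[
c^2\epsilon^3\big(1-\pi_\epsilon(2,1)\big)\le2\epsilon^4 .
\]
So the non-maximizer $(2,1)$ is the only stochastically stable state.

\subsection{Tied Maximizers}\label{ties}

Assumption~\ref{a5}(b) cannot be dropped under the individual rule. Let $\A=\{0,1\}^2$ and $u^1=u^2=\Phi=\max\{\alpha^1,\alpha^2\}$. Every profile has an ascending move to $(0,1)$, so Assumption~\ref{a5}(a) holds and $\pi_\epsilon(0,1)\ge c$.

At $(0,1)$, with probability at least $c$, both players wake up, the trial profile is $(1,0)$, and only the second player accepts. The next profile is then $(0,0)$. Hence $\pi_\epsilon(0,0)\ge c^2$, and the minimizer of $\Phi$ is stochastically stable. Since $\Phi$ is non-decreasing in each coordinate, Proposition~\ref{ordered} does not extend to the individual rule.

\section{Conclusion}

The convergence theorem for P-SBLLL rests on two facts: ascending moves keep a probability bounded away from zero as the temperature falls, and moves out of the set of maximizers do not. Stationarity turns these facts into the bound \eqref{bound}. For the chain analyzed by \citet{hp}, this proves their theorem from no more than their own argument assumes. When the players carry out their acceptances individually, the same proof applies provided that monotonicity also covers moves between tied maximizers, and the statement can fail otherwise.

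\begin{thebibliography}{99}

\bibitem[Al\'os-Ferrer and Netzer(2010)]{an}
Al\'os-Ferrer, C. and Netzer, N. (2010). The logit-response dynamics. \emph{Games and Economic Behavior}, 68(2):413--427.

\bibitem[Betz and Le~Roux(2016)]{betz}
Betz, V. and Le Roux, S. (2016). Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains. \emph{Stochastic Processes and their Applications}, 126. arXiv:1412.6979.

\bibitem[Blume(1993)]{blume}
Blume, L. E. (1993). The statistical mechanics of strategic interaction. \emph{Games and Economic Behavior}, 5(3):387--424.

\bibitem[Connors and Kumar(1988)]{ck}
Connors, D. P. and Kumar, P. R. (1988). Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing. \emph{Probability in the Engineering and Informational Sciences}, 2.

\bibitem[Ellison(2000)]{ellison}
Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies}, 67(1):17--45.

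\bibitem[Hajek(1988)]{hajek}
Hajek, B. (1988). Cooling schedules for optimal annealing. \emph{Mathematics of Operations Research}, 13(2):311--329.

\bibitem[Hasanbeig and Pavel(2018)]{hp}
Hasanbeig, M. and Pavel, L. (2018). From game-theoretic multi-agent log-linear learning to reinforcement learning. arXiv:1802.02277.

\bibitem[Kelly(1979)]{kelly}
Kelly, F. P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.

\bibitem[Marden and Shamma(2012)]{marden}
Marden, J. R. and Shamma, J. S. (2012). Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation. \emph{Games and Economic Behavior}, 75(2):788--808.

\bibitem[Monderer and Shapley(1996)]{ms96}
Monderer, D. and Shapley, L. S. (1996). Potential games. \emph{Games and Economic Behavior}, 14(1):124--143.

\bibitem[Young(1993)]{young}
Young, H. P. (1993). The evolution of conventions. \emph{Econometrica}, 61(1):57--84.

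\end{thebibliography}
\end{document}
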